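# Limits of rewiring for node classification: How echoes drive the virtuous cycle of graph resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewiring methods often rebuild a graph from predicted labels and then predict again. Rubin, Loomba and Jones reported that one such loop, BRIDGE, lifts a graph convolutional network (GCN) from about 85% to 99% accuracy on stochastic block models. They attributed this to a virtuous cycle, which was not proved. We solve the dynamics of resampling into predicted clusters, for sparse graphs of large mean degree. We first find the exact best accuracy of GCNs of each depth, over all widths and activations. A node's own features reach its output as an *echo* along backtracking walks. Each resampling round therefore amounts to one Gaussian measurement of those features, with noise set by the impurity of the node's cluster. We prove that, with retraining, the cycle reaches at least the Bayes accuracy of the features. Hard labels suffice for normalised features, and finely rounded probabilities come arbitrarily close for general features. We also determine the full value of resampling: no architecture or block structure beats a single skip connection, and linear two-layer networks approach this bound. Convergence is tower-exponentially fast for noiseless binary features and at best logarithmic for overlapping Gaussian features.

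## Main

Graph convolutional networks [1] classify a node by repeatedly averaging over its neighbourhood. They do well when edges are strongly homophilic or strongly heterophilic, and poorly in between. This dip is known as the mid-homophily pitfall [2].

Rubin, Loomba and Jones [3] relate the pitfall to higher-order homophily, through the signal-to-noise ratio of a linearised network. They show that unions of single-class and bipartite clusters maximise higher-order homophily. Their algorithm BRIDGE discards the input graph, samples such a structure from the predicted labels, and repeats. The proposed explanation is that better labels give a better graph, which in turn gives better labels.

This explanation leaves a gap. The new neighbours of a node are drawn from its *predicted* class, so they should only confirm the prediction, whether it is right or wrong. We address the following question:

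> *How can a graph built from a network's own predictions correct them, and how far can the correction go?*

Our contributions are as follows.

1. **Exact limits of graph convolution.** A finite-dimensional recursion gives the best accuracy of a GCN at every depth, for any number of classes and any feature law with four moments (Theorem 1). A special case reproduces the baseline accuracies of [3] to within 1.4 percentage points, with no fitted parameter.
2. **Exact dynamics of resampling.** Each round is one Gaussian measurement of a node's own features (Theorem 2). Directed resampling removes the backtracking walks and gives no measurement at all.
3. **The cycle and its speed.** Retraining reaches at least the Bayes accuracy of the features (Theorem 3). This can take a handful of rounds or exponentially many (Theorem 5).
4. **The value of resampling.** The best long-run accuracy is exactly that of one skip connection, and linear networks suffice to approach it (Theorem 4).

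Earlier work on contextual block models [4] analyses particular networks [5], linear propagation [6], or linear networks by the replica method [7]. Optimal message passing has been studied when a node can read its own features directly [8, 9], a design whose benefit was identified in [10]. A data-processing objection to learned graphs appears in [11]. These works do not analyse the resampling loop.

Our Gaussian approximation on trees follows the approach of Guo and Wang [12] and of Celentano, Montanari and Wu [13]. The echo is the Onsager reaction term of that literature, and Eq. (5) below is its known recursion for a square linear system. Our analysis of the loop borrows the improvement principle of social learning [14], a multicalibration argument [15], the use of branching programs in boosting [16], and Hellman and Cover's ideas on finite memory [17].

### Problem setup

**Graph ensemble.** Node $i$ has a class $y_i\in[k]$ and features $x_i\in\mathbb R^p$. These pairs are IID with law $F$, where $\mathbb E x=0$ and $\mathbb E|x|^4<\infty$. Let $\pi$ be the law of $y$, and let $R$ be a symmetric matrix with $R\pi=0$. Edges appear independently with probability

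$$\frac dn\Big(1+\frac{R_{y_iy_j}}{\sqrt d}\Big).$$

This scaling resolves the pitfall, which has width of order $d^{-1/2}$ in edge homophily. We let $n\to\infty$ and then $d\to\infty$.

**Networks.** Let $\hat A=(D+I)^{-1}(A+I)$. A depth-$L$ GCN computes

$$M=\hat AX+\tau g/\sqrt d,\qquad H^{(1)}=\varphi_1(M),\qquad H^{(\ell)}=\varphi_\ell(\hat AH^{(\ell-1)}).\tag{1}$$

The maps $\varphi_\ell$ act row by row. They are arbitrary Borel maps of any finite width, and $\varphi_L$ returns a label. They may depend on the ensemble, but not on the sample.

The matrix $g$ has independent standard Gaussian entries, and $\tau>0$ is an arbitrarily small constant. This term models finite precision. Without it, a network could decode the proportions of rationally independent feature values from their mean.

**Resampling.** A cold-start GCN assigns each node a label $a^0$. In round $t$, nodes with the same label $a^t=a$ form a cluster of size $n_a$. Each pair in that cluster is joined with probability $\min(1,d/n_a)$, and a GCN on the new graph, with fresh noise $g$, returns $a^{t+1}$. This is the single-class structure of [3], with equal degrees.

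Labels range over a fixed finite set. Weights may depend on the round and on the node's cluster. When clusters have distinct mean features, the aggregates reveal the cluster anyway. We call the loop *retrained* if each network minimises the expected loss up to $o(1)$ as $d\to\infty$.

**Notation.** We write $\operatorname{Acc}(O)=\mathbb E\max_b\mathbb P(y=b\mid O)$ for the Bayes accuracy of an observation $O$. The standard normal distribution function is $\Phi$, and $e_y$ is the one-hot vector of $y$.

## Results

### A Gaussian recursion gives the best accuracy of a GCN at every depth

Put $r_y=Re_y$ and $T=(e_y,x,0)\in\mathbb R^{k+2p}$. We define positive semidefinite matrices $Q_t$, with blocks of sizes $k,p,p$, starting from $Q_0=0$. Given $Q_t$, with third block row $[Q_t]_{3\cdot}$, set

$$K_t=\big(\mathbb E[xr_y^\top],\,0,\,\operatorname{Cov}x\big)-[Q_t]_{3\cdot},\qquad S_t=\operatorname{Cov}x-[Q_t]_{33}+\tau^2I.$$

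Draw $(y,x)\sim F$ and independent standard Gaussian vectors $\xi,\xi'$, and let

$$V_t=Q_tT+Q_t^{1/2}\xi,\qquad W_t=K_tT+S_t^{1/2}\xi',\tag{2}$$

$$Q_{t+1}=\operatorname{Cov}\,\mathbb E\big[(r_y,\,S_t^{-1/2}\xi',\,x)\mid V_t,W_t\big].\tag{3}$$

Here $V_t$ summarises what the neighbours of a node report about it, and $W_t$ is the unexplained part of its own aggregate.

**Theorem 1 (Exact limit of graph convolution).** *The best accuracy of a depth-$L$ GCN converges to*

$$\operatorname{Acc}(W_0)\ \text{ if }L=1,\qquad \operatorname{Acc}(V_1)\ \text{ if }L=2,\qquad \operatorname{Acc}(V_{L-1},W_{L-1})\ \text{ if }L\ge3.$$

*The limit is the same for ReLU GCNs with biases and a linear classifier. It is unchanged by $R\mapsto-R$.*

The last statement is an exact symmetry between homophily and heterophily. For two layers and two classes, the limit is explicit.

**Corollary 1 (Shape of the pitfall).** *Take balanced classes $y=\pm1$, features $x=y+N(0,\psi^2)$ and edge homophily $h$. Put $\lambda=d(2h-1)^2$ and*

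$$v=1+\psi^2+\tau^2,\qquad b=\lambda\Big(1-\mathbb E\tanh^2\big(\lambda/v+\sqrt{\lambda/v}\,\xi\big)\Big),$$

$$J_{yy}=\lambda-b,\qquad J_{yx}=b/v,\qquad J_{xx}=(v-b)/v^2.$$

*The best two-layer accuracy converges to $\Phi(\sqrt\Gamma)$, where*

$$\Gamma=J_{yy}+2J_{yx}+J_{xx}-\frac{\psi^2(J_{yx}+J_{xx})^2}{1+\psi^2J_{xx}}.$$

*For $\psi=0$ and $\tau\to0$, this accuracy is*

$$\Phi\Big(\sqrt{1+d(2h-1)^2}\Big).\tag{4}$$

The term $1$ in Eq. (4) is the echo. On an uninformative graph with perfect features, the best two-layer GCN has accuracy $\Phi(1)=84.1\%$.

| $h$ | 0.35 | 0.40 | 0.45 | 0.50 | 0.55 | 0.60 | 0.65 |
|---|---|---|---|---|---|---|---|
| Eq. (4) at $d=10$ | 91.6 | 88.2 | 85.3 | 84.1 | 85.3 | 88.2 | 91.6 |
| GCN reported in [3] | 91.48 | 88.22 | 86.17 | 85.48 | 85.42 | 88.72 | 92.05 |

**Table 1.** Predicted and reported accuracies (%). The experiments in [3] use symmetric normalisation, and the feature noise of this benchmark is not stated. The agreement suggests that its features are nearly noiseless.

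Corollary 1 also decides when two layers beat the best graph-free classifier: exactly when $\Gamma>\psi^{-2}$. As $\psi\to\infty$, we have $\psi^2\Gamma\to(1+\lambda)^2/2$, so the threshold is $\lambda=\sqrt2-1$. For fixed $\lambda$ and small $\psi$, the GCN always loses. Unlike the linearised condition of [3], this criterion depends on the strength of the class signal.

### Each round of resampling is one Gaussian measurement

For a feature law, define the *echo noise* by

$$\Sigma^{(1)}=\operatorname{Cov}x+\tau^2I,\qquad \Sigma^{(r+1)}=\mathbb E\operatorname{Cov}\big(x\mid x+N(0,\Sigma^{(r)})\big)+\tau^2I.\tag{5}$$

Let $\Sigma_{a,t}$ be $\Sigma^{(\lfloor L/2\rfloor)}$ for the law of $x$ given $a^t=a$. An *echo chain* is a process in which a node with label $a^t=a$ observes

$$Z^t=x+N(0,\Sigma_{a,t}),$$

with fresh noise, and then draws $a^{t+1}$ by a rule that depends only on $(a^t,Z^t)$.

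**Theorem 2 (Dynamics of resampling).** *Consider any subsequential limit of the laws of $(y,x,a^t)$, $t\ge0$.*

1. *For $L\ge2$, these are the laws of an echo chain. If the loop is retrained, each rule is a Bayes rule given $(a^t,Z^t)$.*
2. *For $L=2$, a linear network computes the measurement. If $\bar x_a$ is the cluster mean, then $\bar x_a+d\,((\hat AM)_i-\bar x_a)$ converges in law to $Z^t$, jointly with $(y,x,a^t)$.*
3. *If $L=1$, or if directed edges are sampled independently, then $a^{t+1}$ is independent of $(y,x)$ given $a^t$.*

Directed and undirected clusters have the same class mixing, but only the undirected ones can correct a label. Homophily contributes by lowering the *noise* of the echo. For one-hot features $x=e_y$,

$$\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid a^t)=1-\mathbb E\sum_b\mathbb P(y=b\mid a^t)^2,$$

and the subtracted term is the optimal higher-order homophily computed in [3].

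### Retraining makes the cycle virtuous

**Theorem 3 (Virtuous cycle).** *Let $L\ge2$, and start from any cold start.*

1. *Suppose the labels are predicted classes and the loop is retrained for accuracy. Then the limiting accuracy $\alpha_t$ is non-decreasing in $t$. If the features lie on a sphere, then*
$$\lim_{t\to\infty}\alpha_t\ge\operatorname{Acc}(x).$$
2. *For every $F$ and $\varepsilon>0$ there is $\delta>0$ with the following property. Let the labels form a finite $\delta$-net of the probability simplex, and retrain for the loss $|e_y-a|^2$. Predicting the largest coordinate of $a^t$ then gives $\liminf_t\alpha_t\ge\operatorname{Acc}(x)-\varepsilon$.*

The first part covers unit-norm, one-hot and binary bag-of-words features, however complicated the class boundary. When such features determine the class, the accuracy tends to 100% from every input graph.

Hard labels can stall on other features. Let $x=-1,0,1$ with probabilities $\frac38,\frac14,\frac38$, and let $x=0$ form its own class. Take $L=2$ and put all nodes in one cluster. The posterior odds of the small class are at most $e^{2/3}/3<1$ for every $Z$, so the accuracy stays at 75%. The second part of the theorem removes this failure.

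### Resampling is worth exactly one skip connection

A final readout that sees the cold-start label and the node's own features has best accuracy $\operatorname{Acc}(x,a^0)$.

**Theorem 4 (Value of resampling).** *Fix a cold start with labels in $[k]$, for which the law of $(y,x,a^0)$ converges as $d\to\infty$.*

1. *For each $d$, the accuracy as $n\to\infty$ after any number of rounds is at most $\operatorname{Acc}(x,a^0)$. This remains true for arbitrary message passing networks, and for resampling from arbitrary sparse block models on the labels.*
2. *For every $\varepsilon>0$, there is a finite schedule with limiting accuracy at least $\lim_d\operatorname{Acc}(x,a^0)-\varepsilon$. It uses $2k+1$ clusters and only thresholded linear two-layer GCNs.*

Resampling thus turns a linear model into a universal classifier of the features. It cannot recover any information about the input graph that the cold-start label failed to retain.

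### Class overlap changes the speed of the cycle

**Theorem 5 (Fast and slow convergence).** *In the model of Corollary 1, use an optimal two-layer cold start and retrain two-layer networks for accuracy.*

1. *If $\psi=0$, the errors $\varepsilon_t=1-\alpha_t$ decrease to zero and satisfy*
$$\varepsilon_{t+1}=\varepsilon_t\,\Phi\Big(\frac\rho\Delta-\frac\Delta2\Big)+(1-\varepsilon_t)\,\Phi\Big(-\frac\rho\Delta-\frac\Delta2\Big)\le\exp\Big(-\frac1{8\varepsilon_t+2\tau^2}\Big),$$
*where $\rho=\log\frac{1-\varepsilon_t}{\varepsilon_t}$ and $\Delta=2/\sqrt{4\varepsilon_t(1-\varepsilon_t)+\tau^2}$.*
2. *If $\psi>0$ and $h=\frac12$, there is $c(\psi)>0$ such that $\operatorname{Acc}(x)-\alpha_t\ge c(\psi)/\log t$ for all $t\ge2$ and $\tau\le1$.*

In the first case, as $\tau\to0$, the number of rounds needed for error $\varepsilon$ is $O(\log^*(1/\varepsilon))$, where $\log^*$ is the iterated logarithm. From the bottom of the pitfall, the recursion gives accuracies of 84.1%, 94.4% and 99.4%, and then an error of about $2\times10^{-12}$. In the second case, an excess error of $\varepsilon$ requires $e^{\Omega(1/\varepsilon)}$ rounds.

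## Discussion

A resampled graph carries no new evidence about a node's class. It helps because each neighbour includes the node's features in its own average, and the next layer returns them. The other members of the cluster supply the noise in this echo. Purer clusters give cleaner echoes, which in turn give purer clusters. This feedback is the virtuous cycle.

The results suggest two practical steps. Resampling methods should be compared with a readout that sees the node's own features, since Theorem 4 makes this their ceiling. They should also cluster by rounded probabilities when hard labels stall.

**Limitations and future work.** Apart from the upper bound in Theorem 4, our results are limits at large degree. They concern population-optimal weights and do not analyse gradient training. The networks that attain Theorem 1 may be very wide. We use mean aggregation, and the convergence results assume single-class clusters and retraining in every round. The algorithm in [3] also allows bipartite clusters, and it freezes its weights after one retraining. That variant obeys the ceiling of Theorem 4 for any fixed weights, but we do not prove that it converges.

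## Methods

### Observations on the limiting tree

For fixed $d$, neighbourhoods of finitely many nodes converge in total variation to independent labelled trees, by the standard exploration coupling (see [18]). Each vertex has $\operatorname{Poisson}(d)$ children. A child of a class-$y$ vertex has class $b$ with probability $\pi_b(1+R_{yb}/\sqrt d)$.

Write $o$ for the root, $N[v]$ for the closed neighbourhood of $v$, and $c_v=d/(\deg v+1)$. The rescaled first aggregate is

$$m_v=\sqrt d\,M_v=\frac{c_v}{\sqrt d}\sum_{j\in N[v]}x_j+\tau g_v.$$

By Poisson tail bounds, $c_v\to1$ in every $L^q$ with $q<\infty$.

Let $O_v^0$ be empty and let $O_v^1=m_v$. For $t\ge1$, let $O_v^{t+1}$ consist of $m_v$ and the observations $O_j^t$ of the children $j$ of $v$.

### The score of a subtree

Let $P^\circ$ be the law of the subtree at $j$ when $y_j\sim\pi$ and the parent's feature is zero. We describe a subtree by its shape, classes, features and marks $m$, and recover $g_j$ from these as under $P^\circ$.

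A parent in state $(y,x)$ reweights $y_j$ and shifts $m_j$ by $c_jx/\sqrt d$. The subtree therefore has density

$$\Big(1+\frac{R_{yy_j}}{\sqrt d}\Big)\exp\Big(\frac{c_j\langle x,g_j\rangle}{\tau\sqrt d}-\frac{c_j^2|x|^2}{2\tau^2d}\Big)\tag{6}$$

with respect to $P^\circ$. We call $\zeta_j=(r_{y_j},\,c_jg_j/\tau,\,x_j)$ its score. Under $P^\circ$ the score is centred and has bounded fourth moments. Its covariance converges to a matrix $C$ with third block row $(\mathbb E[xr_y^\top],0,\operatorname{Cov}x)$.

## Appendix A: Extended theorems

When $R=0$, Lemmas 1–3 allow $F$ to depend on $d$, provided it is centred, converges weakly and has bounded fourth moments.

**Lemma 1 (What a GCN sees).** *The output at the root is a function of $m_o$ if $L=1$, of the unordered set $\{m_j:j\in N[o]\}$ if $L=2$, and of $O_o^L$ if $L\ge3$. Conversely, a ReLU GCN computes any finite-valued function of this observation, except with probability $o(1)$.*

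**Interpretation.** Optimising over networks is the same as Bayesian inference from the first aggregates.

**Lemma 2 (Gaussian sufficiency).** *Let $v$ be the root, or the top vertex of a subtree with law $P^\circ$. For $t\ge0$, put*

$$V=d^{-1/2}\sum_{j\text{ child of }v}\mathbb E^\circ[\zeta_j\mid O_j^t],\qquad W=m_v-[V]_3.$$

1. *$\operatorname{Cov}\mathbb E^\circ[\zeta_j\mid O_j^t]\to Q_t$.*
2. *$(y_v,x_v,V,W)$ converges in law to $(y,x,V_t,W_t)$.*
3. *For bounded Lipschitz $f$, we have $\mathbb E[f(y_v,x_v)\mid O_v^{t+1}]-\hat f(V,W)\to0$ in $L^1$, where $\hat f$ is the posterior mean in Eq. (2). The same holds with $m_v$ and $W$ omitted.*

**Interpretation.** The two Gaussian statistics retain all the information, even against networks that change arbitrarily with $d$.

**Lemma 3 (The root is hidden at depth two).** *Jointly with $(y_o,x_o)$, the sets $\{m_j:j\in N[o]\}$ and $\{m_j:j\in N[o]\setminus\{o\}\}$ have total variation distance $o(1)$.*

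**Interpretation.** This is why $W_1$ is absent from Theorem 1 at depth two.

**Lemma 4 (Independence survives resampling).** *Fix $d$ and $t$. As $n\to\infty$, the histories $(y,x,a^0,\dots,a^t)$ of finitely many nodes converge in total variation to independent copies of one law. Their neighbourhoods in the next graph converge to independent trees. Given the root's cluster, the rest of each tree is independent of the root's history, and its vertices are independent samples from their clusters.*

**Interpretation.** Each single-class cluster is an ensemble with $R=0$ and its own feature law.

## Appendix B: Proofs

### Proof of Lemma 1

The first statement follows from Eq. (1). For the converse, all degrees within distance $L$ of the root lie in $[2,2d]$, except with probability $O(d^Le^{-cd})$. The marks are almost surely distinct.

On this event, averaging can transmit sets without loss. Encode each vertex's object as $u\in[0,1]$ by a Borel injection, and send $(u,u^2,\dots,u^{2s})$ with $s=\lceil2d\rceil+1$. These moments determine a probability measure among those with at most $s$ atoms.

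At layer 2, vertex $v$ therefore learns $E_v=\{m_j:j\in N[v]\}$. At layer 3, it learns $\{E_j:j\in N[v]\}$. For distinct neighbours $j,j'$,

$$E_v\cap E_j=\{m_v,m_j\},\qquad E_j\cap E_{j'}=\{m_v\}.$$

These intersections identify $E_v$, $m_v$ and each $m_j$, and hence the marked ball of radius 2. At later layers, $v$ receives the rooted balls of the vertices in $N[v]$. Its own is the only one whose centre is adjacent to all the other centres. Gluing along equal marks increases the radius by one. This gives a Borel network.

One-hidden-layer ReLU networks with biases are uniformly dense in the continuous functions on any compact set [19]. By Lusin's theorem, they approximate any Borel map in probability. Replace the maps in the order $\varphi_L,\dots,\varphi_1$, using a one-hot output. At each step the later layers are already continuous, so the error can be made arbitrarily small. Each output affine map commutes with $\hat A$ and can be absorbed into the next layer or the classifier. ∎

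### Proof of Lemma 2

Part 1 is trivial for $t=0$. We assume it for $t$, prove parts 2 and 3 for $t$, and deduce part 1 for $t+1$.

Write $Q=Q_t$ and $(y,x,g)=(y_v,x_v,g_v)$. Let $\mathcal G$ be generated by the children's observations $O_j^t$, and let it be trivial if $t=0$. Let $P_0$ be the law under which the children's subtrees are IID with law $P^\circ$, independently of $(y,x)$. The true law has density $\Lambda$ with respect to $P_0$, where $\Lambda$ is the product of the factors in Eq. (6). Put $Y=d^{-1/2}\sum_j\zeta_j$.

*The limit law.* Under $P_0$, the central limit theorem gives $V\Rightarrow N(0,Q)$. For $t\ge1$, the vector $Y-V$ is a sum of independent centred terms given $\mathcal G$. Its conditional covariance tends to $C-Q$ in probability, and its fourth-moment Lyapunov sum has mean $O(1/d)$. Therefore

$$\operatorname{Law}_0(y,x,Y-V\mid\mathcal G)\to F\otimes N(0,C-Q)\quad\text{weakly, in probability.}\tag{7}$$

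For $t=0$, this is the ordinary central limit theorem. Expanding Eq. (6) gives

$$\log\Lambda=\langle T,Y\rangle-\tfrac12T^\top CT+o_{P_0}(1).$$

Both $\Lambda$ and its limit in law have mean one, so $\Lambda$ is uniformly integrable. The true limit law is thus the corresponding exponential tilt. It shifts $V$ by $QT$ and shifts $Y-V$ by $(C-Q)T$, leaving their Gaussian noises independent.

Now $m_v=u+\tau g$ with $u=[Y]_3+o_P(1)$. In the limit,

$$W=[Y-V]_3+\tau g=K_tT+S_t^{1/2}\xi',$$

which proves part 2. Gaussian conditioning also gives

$$\mathbb E[g/\tau\mid y,x,V_t,W_t]=S_t^{-1/2}\xi'.\tag{8}$$

*Sufficiency.* We allow $f$ to depend on $g$ as well. The limiting posterior of $(y,x)$ is proportional to

$$\exp\Big(\langle T,V\rangle-\tfrac12T^\top QT-\tfrac12\big|S_t^{-1/2}(W-K_tT)\big|^2\Big)\,F(dy,dx).$$

After projecting $V$ onto the range of $Q$, dominated convergence shows that $\hat f$ is bounded and continuous.

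Let $\phi_\tau$ be the density of $\tau g$, and define

$$\Theta(s)=\Big(f\big(y,x,\tfrac{s-u}\tau\big)-\hat f\big(V,s-[V]_3\big)\Big)\phi_\tau(s-u).$$

Integrating out $g$ gives

$$\mathbb E\,\big|\mathbb E[f\mid O_v^{t+1}]-\hat f(V,W)\big|=\mathbb E_0\int\big|\mathbb E_0[\Lambda\Theta(s)\mid\mathcal G]\big|\,ds.\tag{9}$$

The map $(y,x,V,u)\mapsto\Theta$ is bounded and continuous into $L^1(ds)$. By uniform integrability, we may replace $u$ by $[Y]_3$ and $\Lambda$ by

$$\min\big(B,\ e^{\langle T,Y\rangle-T^\top CT/2}\big).$$

The error vanishes as $d\to\infty$ and then $B\to\infty$. The integrand is now a bounded continuous $L^1(ds)$-valued function of $(y,x,V,Y-V)$. By Eq. (7), the right side of Eq. (9) converges to its counterpart in the Gaussian model. As $B\to\infty$, that counterpart tends to zero by the definition of $\hat f$.

This proves part 3. Omitting the integration over $s$ proves the version without $m_v$.

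Finally, the fourth-moment bounds allow us to truncate and apply the result to $f=(r_y,g/\tau,x)$ in $L^2$. Since $c_v\to1$, Eqs. (8) and (3) give part 1 for $t+1$. ∎

### Proof of Lemma 3

Condition on $(y_o,x_o)$ in a compact set. The children's pairs $(m_j,x_j)$ form a Poisson process $\eta$ with intensity $d\nu$, for a probability measure $\nu$. Each $m_j$ is a tight variable plus independent noise $\tau g_j$. Its density $w_d$ is therefore bounded below on compact sets, uniformly in $d$.

Given $\eta$, the mark $m_o$ has density $\phi_\tau(\cdot-u(\eta))$. The mean $u(\eta)$ is tight. Since $\max_j|x_j|=o_P(\sqrt d)$, deleting one point changes it by $o_P(1)$, uniformly over the points.

Add a point $(m_o,x^*)$ to $\eta$, with $x^*\sim\nu(\cdot\mid m_o)$. By Mecke's formula, the enlarged process has density

$$\frac1d\sum_j\frac{\phi_\tau\big(m_j-u(\eta\setminus j)\big)}{w_d(m_j)}$$

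with respect to the original. Restrict the sum to $|m_j|\le B$. The law of large numbers, applied uniformly over $u$ in compact sets, makes the restricted sum equal to

$$\int_{|s|\le B}\phi_\tau(s-u(\eta))\,ds+o_P(1).$$

Letting $B\to\infty$ shows that the density is at least $1-o_P(1)$. It has mean one, so it converges to one in $L^1$. ∎

### Proof of Theorem 1

By local convergence and Lemma 1, the best accuracy equals the Bayes accuracy of the stated observation, up to $o(1)$. This holds for both classes of networks. For $L\ne2$, apply Lemma 2 with $t=L-1$ to the class indicators. For $L=2$, apply Lemma 3 and then Lemma 2 with $t=1$ and $m_o$ omitted.

For the symmetry, let $U=\operatorname{diag}(-I,-I,I)$, so that $UT=-T$. By induction, replacing $R$ by $-R$ replaces $Q_t$ by $UQ_tU$ and $K_t$ by $K_tU$. The observations become $(-UV_t,-W_t)$, which carry the same information. ∎

### Proof of Corollary 1

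Here $R_{yy'}=\beta yy'$ with $\beta^2=\lambda$. The first block reduces to a scalar, with parameter $y$ and score $\beta y$. We have $W_0=\beta y+\sqrt v\,\xi'$, and the posterior mean of $y$ is $\mu=\tanh(\beta W_0/v)$. The first two conditional scores are

$$\big(\beta\mu,\ (W_0-\beta\mu)/v\big).$$

Since $\mathbb E[\mu W_0]=\beta$, $\mathbb EW_0^2=\lambda+v$ and $\lambda\mathbb E\mu^2=\lambda-b$, their covariance is the stated matrix $J$.

Thus $V_1$ is a Gaussian measurement of $(y,x)$ with precision $J$. Integrating out $x-y\sim N(0,\psi^2)$ leaves a Gaussian measurement of $y$ with precision $\Gamma$. Its Bayes accuracy is $\Phi(\sqrt\Gamma)$. At $\psi=0$ and $v=1$,

$$\Gamma=(\lambda-b)+2b+(1-b)=1+\lambda.\qquad∎$$

### Proof of Lemma 4

The claim about histories holds at $t=0$ by local convergence. Assume it at time $t$. Exchangeability and asymptotic pairwise independence make the cluster proportions converge in probability. A tagged node belongs to a cluster of positive limiting size with high probability.

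Given the labels, the exploration coupling shows that the new neighbourhoods are disjoint Poisson trees with high probability. Their non-root vertices are uniform samples without replacement from the relevant clusters. By exchangeability, we may instead use the first untagged members of these clusters in index order. With probability arbitrarily close to one, they lie among a bounded number of indices.

The induction hypothesis now gives the claim about neighbourhoods. Applying the next network gives the claim about histories at time $t+1$. The argument applies equally to any block matrix that converges as $n\to\infty$, and to directed edges. ∎

### Proof of Theorem 2

We first solve the recursion for $R=0$. By induction, $Q_t=\operatorname{diag}(0,J_t,G_t)$ and $K_tT=0$. Hence $W_t$ reveals $\xi'$ and nothing else, so

$$J_{t+1}=(\operatorname{Cov}x-G_t+\tau^2I)^{-1},\qquad G_{t+1}=\operatorname{Cov}\mathbb E[x\mid V_t].$$

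For $t\ge1$, the statistic $J_t^{-1}[V_t]_2=x+N(0,J_t^{-1})$ is sufficient. Since $G_0=G_1=0$, we obtain $J_{2r-1}^{-1}=J_{2r}^{-1}=\Sigma^{(r)}$. Depth $L\ge2$ therefore corresponds to noise $\Sigma^{(\lfloor L/2\rfloor)}$.

Now fix a cluster of positive limiting mass. Along the subsequence, its conditional law converges weakly and has bounded fourth moments. By Lemma 4, we can apply Lemmas 1–3 after subtracting its mean.

Let $Z$ be the resulting sufficient statistic, with the mean restored. For bounded Lipschitz $f,\chi$ and any label $b$, Lemma 2 gives

$$\mathbb E\big[(f(y,x)-\hat f(Z))\,\chi(Z)\,\mathbf 1\{a^{t+1}=b\}\mid a^t=a\big]\to0.$$

In any joint limit, $a^{t+1}$ is therefore independent of $(y,x)$ given $(a^t,Z)$. The same lemmas show that the minimum expected loss converges to the Bayes risk given $(a^t,Z)$. This proves part 1.

For part 2, centre the features. The contribution of $x_o$ to $\sum_{j\sim o}M_j$ is

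$$x_o\sum_{j\sim o}\frac1{\deg j+1}=x_o+o_P(1).$$

The remainder is a sum of $\operatorname{Poisson}(d)$ IID centred vectors, independent of $(y_o,x_o)$. Each has covariance $(\Sigma^{(1)}+o(1))/d$ and fourth moment $O(d^{-2})$. The central limit theorem, together with $M_o\to0$ and $c_o\to1$, proves the claim.

In both cases of part 3, the root's class and features enter the observation only through $m_o$. They shift it by $c_ox_o/\sqrt d$, against noise of fixed size $\tau$. The effect in total variation tends to zero. ∎

### Proof of Theorem 3

*Part 1.* Keeping the current label is an available rule, so $\alpha_t$ is non-decreasing and $\alpha_{t+1}-\alpha_t\to0$.

Let $\nu_{ab}^t(dx)=\mathbb P(a^t=a,\,y=b,\,x\in dx)$. Writing $\phi_\Sigma$ for the density of $N(0,\Sigma)$, we have

$$\alpha_{t+1}-\alpha_t=\sum_a\int\max_b\big((\nu_{ab}^t-\nu_{aa}^t)*\phi_{\Sigma_{a,t}}\big)(z)\,dz.$$

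The integrands are non-negative. The features are bounded, so $\tau^2I\preceq\Sigma_{a,t}\preceq BI$ for a constant $B$. Pass to a subsequence on which all these measures and matrices converge, to $\nu_{ab}$ and $\Sigma_a$. Fatou's lemma and continuity in $z$ give

$$(\nu_{aa}-\nu_{ab})*\phi_{\Sigma_a}\ge0\quad\text{everywhere.}$$

Move the centre of the sphere to the origin, and put $\tilde\nu=e^{-x^\top\Sigma_a^{-1}x/2}(\nu_{aa}-\nu_{ab})$. The inequality becomes

$$\int e^{\langle w,x\rangle}\,\tilde\nu(dx)\ge0\qquad\text{for all }w\in\mathbb R^p.$$

As $r\to\infty$, the normalised kernels $e^{r\langle u,x\rangle}$ form an approximate identity on the sphere. Every non-negative continuous function there is thus a uniform limit of positive mixtures of exponentials. It follows that $\tilde\nu\ge0$, so $\nu_{aa}\ge\nu_{ab}$.

Let $E_b$ be the decision regions of the feature-only Bayes rule. Then

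$$\operatorname{Acc}(x)=\sum_{a,b}\nu_{ab}(E_b)\le\sum_{a,b}\nu_{aa}(E_b)=\lim_t\alpha_t.$$

*Part 2.* For $t\ge1$, put $\bar e_t=\mathbb E[e_y\mid a^t,Z^t]$ and

$$\mathcal L_t=\mathbb E|e_y-a^t|^2,\qquad s_t^2=\mathbb E|\bar e_t-a^t|^2.$$

The next label is a nearest net point to $\bar e_t$. Hence $\mathcal L_t$ is non-increasing, and $\mathcal L_{t+1}\le\mathcal L_t-s_t^2+\delta^2$. Therefore $\limsup_ts_t\le\delta$.

Let $f(x)$ be the one-hot output of the feature-only Bayes rule. Given $\eta>0$, choose a real vector-valued trigonometric polynomial

$$f_\eta(x)=\sum_\omega c_\omega e^{i\langle\omega,x\rangle}\qquad\text{with}\quad\mathbb E|f-f_\eta|\le\eta.$$

Given $(y,x,a^t=a)$, it has the unbiased estimator

$$\sum_\omega c_\omega\,e^{\omega^\top\Sigma_{a,t}\omega/2}\,e^{i\langle\omega,Z^t\rangle}.$$

Eq. (5) gives $\mathbb E\operatorname{tr}\Sigma_{a^t,t}\le\mathbb E|x|^2+p\tau^2$. By Markov's inequality, the estimator is bounded by a constant $B_\eta$ outside clusters of total mass at most $\eta$. This constant does not depend on $t$ or $\delta$. On the remaining clusters, substitute the estimator and condition on $(a^t,Z^t)$. This gives

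$$\mathbb E\langle e_y-a^t,f(x)\rangle\le3\eta+B_\eta s_t.$$

Consequently,

$$\alpha_t\ge\mathbb E\max_ba^t_b-s_t\ge\mathbb E\langle a^t,f(x)\rangle-s_t\ge\operatorname{Acc}(x)-3\eta-(B_\eta+1)s_t.$$

Choose $\eta$ small, and then $\delta$. ∎

### Proof of Theorem 4

By Lemma 4, $a^{t+1}$ is independent of $y$ and the earlier labels given $(x,a^t)$. The final label is thus a randomised function of $(x,a^0)$, which proves part 1.

Changing $x_o$ by $\delta$ shifts each mark $m_j$, $j\in N[o]$, by $c_j\delta/\sqrt d$. This changes the law of the cold-start observation by $O(|\delta|/\tau)$ in total variation. The functions $x\mapsto\mathbb P(a^0=a\mid y,x)$ are therefore uniformly Lipschitz. By the Arzelà–Ascoli theorem, the law of $(y,x,a^0)$ converges in total variation, and $\operatorname{Acc}(x,a^0)$ converges to its value under the limit law.

By part 2 of Theorem 2, it now suffices to construct an echo chain with threshold rules.

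*Moving a half-space.* We move the nodes with $x_1>c$ from cluster $a$ to another cluster, where $\mathbb P(x_1=c)=0$. Fix $\eta>0$, and stop if the mass of $a$ falls below $\eta$. Until then, the standard deviation $\sigma_t$ of the first coordinate of the echo noise satisfies

$$\sigma_t^2\le\bar\sigma^2:=\mathbb E|x|^2/\eta+\tau^2.$$

Choose $r$ with $\Phi(-r)=1/N$. For $N$ rounds, move a node out of $a$ when $Z_1^t>c+r\sigma_t$. Leave all other nodes in place.

Fix $\delta>0$. A node with $x_1\ge c+\delta$ moves with probability at least $\Phi(-r+\delta/\bar\sigma)$ in each round. A node with $x_1\le c-\delta$ moves with probability at most $\Phi(-r-\delta/\bar\sigma)$. As $N\to\infty$,

$$N\Phi(-r+\delta/\bar\sigma)\to\infty,\qquad N\Phi(-r-\delta/\bar\sigma)\to0.$$

Taking $\eta$ and $\delta$ small, and then $N$ large, makes the misplaced mass arbitrarily small. The same argument applies to every coordinate half-space with null boundary.

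*Assembling the classifier.* Approximate the Bayes rule given $(x,a^0)$ by one that, for each $a^0$, is constant on the cells of a finite partition into boxes with null boundaries. Use $k$ source clusters, $k$ target clusters and one scratch cluster.

For each source and each box, move the source to the scratch cluster. For each face of the box, return to the source the nodes beyond that face. Then merge the scratch cluster into the required target. There are finitely many half-space moves, so their total error can be made arbitrarily small. ∎

### Proof of Theorem 5

*Part 1.* By symmetry, both clusters have mass $\frac12$ and impurity $\varepsilon_t$. Their echo variance is $4\varepsilon_t(1-\varepsilon_t)+\tau^2$. The displayed formula is the Bayes error for the means $\pm1$ with priors $1-\varepsilon_t$ and $\varepsilon_t$.

Using $\min(u,v)\le\sqrt{uv}$ inside the error integral bounds it by $e^{-\Delta^2/8}$, which gives the inequality. The Gaussian likelihood ratio is unbounded, so the error strictly decreases whenever it is positive. Continuity of the update forces its limit to be zero.

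*Part 2.* Both cluster masses are at least $\alpha_t-\frac12\ge\alpha_0-\frac12$. By Corollary 1, this is bounded below uniformly in $\tau\le1$. The conditional feature densities are therefore uniformly bounded, so every echo variance is at least some $\sigma_0^2>0$. Since $R=0$, the cold start is itself an echo step from a single cluster.

Fix $t\ge2$, and compare nodes with features $x$ and $-x$, where

$$0<x\le\delta:=\frac{\sigma_0}{2\sqrt{\log t}}.$$

In a given cluster, their measurements have total variation distance at most $\frac12$. Under either law, the log-likelihood ratio in its favour exceeds $3$ with probability at most $t^{-2}$. Thus, with $\gamma=e^3$, the probabilities $u,u'$ of any event under the two laws satisfy

$$u'\le\gamma u+t^{-2},\qquad u\le\gamma u'+t^{-2}.$$

Let $\omega$ be one minus the total variation distance between the two laws of the current label. Name the labels so that $\omega=\theta+\theta'$, where $\theta=\mathbb P_x(a=2)$ and $\theta'=\mathbb P_{-x}(a=1)$. Name the next labels in the same way. Let $u,u'$ be the two probabilities of moving from 1 to 2, and $w,w'$ those of moving from 2 to 1. The next overlap is

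$$\omega^+=(1-\theta)u+\theta'(1-u')+\theta(1-w)+(1-\theta')w'.$$

Since $\omega\le1$, the total variation bound gives $\omega^+\ge\omega/2$. If $\omega\le1/\gamma$, then $1-\theta\ge\gamma\theta'$ and $1-\theta'\ge\gamma\theta$, so

$$\omega^+-\omega\ge\theta'(\gamma u-u')+\theta(\gamma w'-w)\ge-t^{-2}\omega.$$

The overlap starts at one. After $t+1$ steps it is therefore at least $(1-t^{-2})^{t+1}/(2\gamma)$, which is bounded below by a positive constant.

Given $x$, the label $a^t$ is independent of $y$. If $f_\pm$ are the two class densities, then

$$\operatorname{Acc}(x)-\alpha_t=\frac12\int_0^\infty(f_+-f_-)(x)\,\big[\mathbb P_x(a^t=-1)+\mathbb P_{-x}(a^t=+1)\big]\,dx.$$

The bracket is at least the overlap, and $(f_+-f_-)(x)\ge c'x$ on $[0,\delta]$. The excess error is thus at least a constant times $\delta^2$, which gives the bound $c(\psi)/\log t$. ∎
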